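# Characterization of Independent Priors for Variance Components in the Stein Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean $\theta$ of a $p$-variate normal distribution with identity covariance matrix, $p\ge3$, is estimated under quadratic loss with the multilevel prior $\theta=b+e$. Here $e$ is spherical normal with unknown variance $\tau$. The random effect $b$ is independent of $(e,\tau)$ and has a proper, centered normal mixture distribution on a subspace of dimension less than $p$. With no smoothness assumption on the priors, we derive a necessary and sufficient condition on the distribution of $b$ for some proper prior on $\tau$ to give a minimax Bayes estimator. When $b$ has covariance matrix $\sum_j\tau_jK_j$ with independent $\tau_j$, the condition is that $p\ge5$ and that each $\tau_j$ has a finite moment of order $(p-\operatorname{rank}K_j)/2+1$. Hence independent half-Cauchy priors on the standard deviations are not minimax in any such model, however large. A corresponding condition is obtained for a class of prescribed polynomial tails for $\tau$. An explicit dependent prior shows that the assumption of independence cannot be dropped.

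*Key words and phrases:* Admissibility, half-Cauchy prior, hierarchical Bayes estimator, minimaxity, multilevel model, scale mixture, Stein problem, super-harmonic condition, variance component.

## 1 Introduction

Since Stein (1956) showed that the usual estimator of a normal mean is inadmissible in three or more dimensions, a central task has been to recognize the priors whose Bayes estimators are minimax. For normal priors with one unknown variance, much is known. Strawderman (1971) found proper minimax priors for $p\ge5$, and Faith (1978) and Fourdrinier, Strawderman and Wells (1998, 2025) enlarged the class. Kubokawa (2006) gave conditions on a general spherical prior and translated them into conditions on its inverse Laplace transform, which is essentially the prior of the variance. He also showed by example that Stein's (1981) super-harmonic condition can be much more restrictive than these. The half-Cauchy prior, recommended by Gelman (2006) and Polson and Scott (2012), was proved minimax for $p\ge7$ by Maruyama and Matsuda (2024).

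Multilevel models have several variances, and it is common to give each of them such a prior, independently of the others. Less is known about this practice. A super-harmonic prior stays super-harmonic, and hence minimax, when an independent random effect is added. This fact underlies George (1986); see also Berger and Robert (1990). But such priors are improper. Kubokawa and Strawderman (2007) gave further sufficient conditions in hierarchical models, and Bhagwat, Strawderman and George (2026) constructed proper Bayes minimax multiple shrinkage estimators. To our knowledge, it has not been determined which random effects are compatible with minimaxity. This paper answers that question for the following model.

Let $X\sim\mathcal N_p(\theta,I)$ with $p\ge3$, and let $R(\theta)=E_\theta\|\hat\theta-\theta\|^2$ be the risk of the posterior mean $\hat\theta$. Minimaxity means that $R(\theta)\le p$ for all $\theta$. The prior is

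$$\theta=b+e,\qquad e\mid\tau\sim\mathcal N_p(0,\tau I),\qquad u=1+\tau\sim G,\tag{1.1}$$

where $G$ is a nonzero measure on $[1,\infty)$ with $\int u^{-p/2}G(du)<\infty$. The random effect satisfies the following condition.

**(A.1)** The vector $b$ is independent of $(e,\tau)$, and $b\mid V\sim\mathcal N_p(0,V)$. The matrix $V$ has a proper distribution, and its range lies in a fixed subspace $S$ of dimension $q$, where $1\le q\le p-1$.

Thus $r=p-q\ge1$ degrees of freedom are left over by the random effects. Subject to this restriction, (A.1) allows nested and crossed factors, random slopes with unknown covariance matrices, and local shrinkage priors. Let $\nu$ be the distribution of $b$, and put

$$\nu^*(\rho)=\sup_{\|x\|\ge\rho}\nu\{b:\|b-x\|\le1\}.$$

Our main result, Theorem 4.2, states that under (A.1) *some proper $G$ makes $\hat\theta$ minimax if and only if*

$$p\ge5\qquad\text{and}\qquad\int_1^\infty\rho^{p+1}\nu^*(\rho)\,d\rho<\infty.\tag{1.2}$$

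The necessity holds for every proper $G$, with or without a density. It concerns the risk itself, and not only its unbiased estimate.

In Section 2, we derive the regularity that minimaxity forces on the marginal density. In Section 3, we prove the necessary condition. It also covers many improper $G$, and it implies that $\hat\theta(x)-x=O(1/\|x\|)$. A minimax estimator of this kind therefore stops shrinking toward $S$ when the random effects are large.

In Section 4, we prove the converse. For a class of prescribed polynomial tails of $G$, the necessary condition becomes sufficient once $G$ is made flat on a bounded interval.

In Section 5, the conditions are expressed through the priors of variance components. For $V=\sum_j\tau_jK_j$ with independent $\tau_j$, the integral in (1.2) is finite exactly when

$$E\big[\tau_j^{(p-\operatorname{rank}K_j)/2+1}\big]<\infty\quad\text{for every }j.$$

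Increasing the number of observations per group thus makes minimaxity harder to achieve. If one $\sqrt{\tau_j}$ is half-Cauchy and $r\ge2$, then within the family $G(du)=u^{-\alpha}du$ Stein's super-harmonic condition is necessary as well as sufficient.

In Section 6, we give a proper dependent prior that keeps a half-Cauchy scale for the random effects and is minimax for $p\ge7$.

Finally, we note the limits of these results. They characterize the tails that are compatible with minimaxity. Whether a given prior with such tails is minimax also depends on its shape on bounded sets. When the condition fails, we show that $R(\theta)>p$ on an unbounded set, but the excess may be small. Unknown or unequal sampling variances are not treated.

## 2 Hierarchical Bayes estimators

In this section, we collect the consequences of minimaxity that will replace smoothness assumptions on $G$. Let $\phi_u$ be the density of $\mathcal N_p(0,uI)$, and define

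$$f(x)=\int\phi_u(x)\,G(du),\qquad m(x)=\int f(x-b)\,\nu(db).$$

The function $f$ is radial and decreasing, and $f(\rho)$ denotes its value at $\|x\|=\rho$. The letters $c$ and $C$ denote positive constants, which may depend on the model and the prior and may change from line to line. We write $a\asymp a'$ if $ca\le a'\le Ca$.

The posterior mean is $\hat\theta(x)=x+\nabla\log m(x)$. Stein's (1981) identity gives

$$R(\theta)-p=E_\theta[D(X)],\qquad D=2\frac{\Delta m}{m}-\frac{\|\nabla m\|^2}{m^2}=2\Delta\log m+\|\nabla\log m\|^2.\tag{2.1}$$

To justify its use, put $Q=\|x-b\|^2/u$ and note that $E[e^{Q/4}\mid x]\le f(0)/m(x)\le Ce^{\|x\|^2}$. Jensen's inequality gives $E[Q\mid x]\le C(1+\|x\|^2)$. Hence the first two derivatives of $\log m$ grow at most polynomially.

For the necessary condition, we only use that

$$R(\theta)\le p\quad\text{whenever }\|\theta\|\ge\rho_0,\tag{2.2}$$

for some $\rho_0$. The first lemma combines two classical ideas. Bounded risk implies bounded displacement (Brown, 1971), and the information inequality restricts the bias (Hodges and Lehmann, 1951; Stein, 1956; Strawderman, 1972).

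**Lemma 2.1** *Assume* (A.1) *and* (2.2). *Then $m\ge cf$, and*

$$f(\rho')\ge c(\rho/\rho')^{2(p-2)}f(\rho)\qquad(\rho'\ge\rho\ge1),\tag{2.3}$$

$$\|\nabla^jf(x)\|\le C(1+\|x\|)^{-j}f(x)\qquad(j=1,2,3).\tag{2.4}$$

**Proof.** The map $\hat\theta$ is the gradient of the convex function $\|x\|^2/2+\log m(x)$. Therefore $v^t\{\hat\theta(x+v)-\hat\theta(x)\}\ge0$, and so

$$\|\hat\theta(x+v)-x\|\ge v^t\nabla\log m(x)/\|v\|.$$

Squaring the positive part and averaging over $v\sim\mathcal N_p(0,I)$ gives $R(x)\ge\|\nabla\log m(x)\|^2/(2p)$. By (2.2) and continuity, $\nabla\log m$ is bounded.

Choose $\rho_1$ with $\nu(\|b\|\le\rho_1)\ge1/2$. For $\|x\|>\rho_1$, put $x'=(1-\rho_1/\|x\|)x$. Then $m(x)\ge cm(x')\ge cf(x)/2$. By continuity and positivity, $m\ge cf$ everywhere.

Let $\ell(\theta)=E_\theta[\log m(X)]$. Since $\log m$ is Lipschitz, $|\ell-\log m|\le C$. From (2.1) and Jensen's inequality,

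$$4e^{-\ell/2}\Delta e^{\ell/2}=2\Delta\ell+\|\nabla\ell\|^2\le R-p.$$

Thus $e^{\ell/2}$ is positive and super-harmonic for $\|x\|>\rho_0$. Compare it with the harmonic function $\|x\|^{2-p}$ by the minimum principle. For $\|x\|\ge\rho>\rho_0$, this yields

$$m(x)\ge c(\rho/\|x\|)^{2(p-2)}\min_{\|x'\|=\rho}m(x')\ge c(\rho/\|x\|)^{2(p-2)}f(\rho).$$

For $x\in S^\perp$, we have $m(x)\le f(x)$. This proves (2.3) for $\rho>\rho_0$, and the remaining values of $\rho$ only affect $c$.

Finally, since $u\ge1$,

$$\|\nabla^j\phi_u(x)\|\le Cu^{-j/2}(1+\|x\|/\sqrt u)^j\phi_u(x)\le C(1+\|x\|)^{-j}\phi_u(x/2).$$

Integrating with respect to $G$ and using $f(x/2)\le Cf(x)$, we obtain (2.4). ■

The next lemma turns the inequality for the risk into a pointwise inequality, with an error that is small far from $S$. Let $x_\perp$ be the projection of $x$ on $S^\perp$, and let

$$\mu_j(x)=\frac1{m(x)}\int(1+\|x-b\|)^{-j}f(x-b)\,\nu(db).$$

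**Lemma 2.2** *Assume* (A.1) *and* (2.2). *For $\|x\|\ge\rho_0$,*

$$D(x)\le C\,\frac{\mu_2(x)}{1+\|x_\perp\|}.\tag{2.5}$$

**Proof.** By (2.4), $\|\nabla^jm\|/m\le C\mu_j$. Hölder's inequality and $\|x-b\|\ge\|x_\perp\|$ give

$$\|\nabla D\|\le C(\mu_3+\mu_2\mu_1+\mu_1^3)\le C\mu_3\le C\mu_2/(1+\|x_\perp\|).$$

Again by (2.4), the logarithm of the last expression is Lipschitz. Hence

$$|D(x+v)-D(x)|\le C\|v\|e^{C\|v\|}\mu_2(x)/(1+\|x_\perp\|).$$

Averaging over $v\sim\mathcal N_p(0,I)$ and using (2.1) and (2.2) proves (2.5). ■

## 3 A necessary condition for minimaxity

We now show that minimaxity limits the tail of the random effects. The only condition on $G$ is the following.

**(A.2)** $\int u^{-\eta}G(du)<\infty$ for some $\eta$ with $0\le\eta<\min(1,r/2)$.

Every proper $G$ satisfies (A.2) with $\eta=0$. If $r\ge2$, so does $u^{-\alpha}du$ for every $\alpha>0$. The measure $du$, which corresponds to Stein's harmonic prior, does not.

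**Theorem 3.1** *Assume* (A.1) *and* (A.2). *If $\hat\theta$ is minimax, or merely satisfies* (2.2), *then*

$$\nu^*(\rho)=O\big(\rho^{-2}f(\rho)\big)\qquad\text{as }\rho\to\infty.\tag{3.1}$$

The idea is as follows. A distant observation near $S$ can be explained by a large $b$ or by a large $\tau$. Across $S$, the first explanation contributes a narrow ridge to $m$, and the second a nearly constant floor. Where the ridge is lower than the floor, the term $\|\nabla m\|^2/m^2$ in (2.1) is of second order in its height. The ridge would then have to be super-harmonic, which (A.2) rules out.

**Proof.** Throughout, $z,v\in S$ and $y\in S^\perp$. Integrals in $z$ and $v$ are taken over $S$.

*Step 1: choice of the distance from $S$.* Put

$$f_\perp(y)=\int f(v+y)\,dv=\int(2\pi u)^{-r/2}e^{-\|y\|^2/(2u)}G(du).$$

By (A.2), this function is finite, and

$$\int_{S^\perp}\|y\|^{-2\eta}f_\perp(y)\,dy=C\int u^{-\eta}G(du)<\infty.\tag{3.2}$$

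Let $\gamma=r-2\eta>0$ and $c_1=2\gamma(1-\eta)>0$. On $S^\perp$, we have $\Delta\|y\|^{-\gamma}=c_1\|y\|^{-\gamma-2}$. We claim that there are points $y$, with $Y=\|y\|$ arbitrarily large, at which

$$\Delta f_\perp(y)\ge c_1f_\perp(y)/Y^2.\tag{3.3}$$

Otherwise the reverse inequality holds for all $\|y\|\ge Y_0$. Choose $c>0$ so that $d(y)=f_\perp(y)-c\|y\|^{-\gamma}$ is nonnegative at $\|y\|=Y_0$. The function $d$ tends to zero at infinity. At a negative minimum in $\|y\|>Y_0$, we would have $0\le\Delta d\le c_1d/\|y\|^2<0$. So $d\ge0$ there, which contradicts (3.2).

Let $y$ satisfy (3.3). By (2.4), for any $\lambda>0$,

$$\frac{c_1f_\perp(y)}{Y^2}\le\int\Delta f(v+y)\,dv\le C\int\frac{f(v+y)}{Y^2+\|v\|^2}\,dv\le C\lambda^qY^{q-2}f(Y)+\frac{Cf_\perp(y)}{\lambda^2Y^2}.$$

The last step splits the integral at $\|v\|=\lambda Y$. Taking $\lambda$ large gives

$$f_\perp(y)\le CY^qf(Y).\tag{3.4}$$

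*Step 2: choice of the position along $S$.* Let $L>1$ and $M\ge8L$. We shall choose $L$ large, then $M$ large, and then $y$ satisfying (3.3) with $Y$ large. Until the last paragraph of the proof, $c$ and $C$ do not depend on $L$, $M$, $Y$ or $\rho$.

Put $\sigma=LY$. Let $\chi$ be the probability density on $S$ proportional to $(1-\|z\|/\sigma)_+$, and define

$$A(\rho)=\max_{\|z\|=\rho}(\chi*\nu)(z),\qquad\Phi(\rho)=\frac{\rho^2A(\rho)f_\perp(y)}{Y^2f(\rho)}.$$

Both functions are continuous. Marginals of log-concave functions are log-concave (Prékopa, 1973), so the convolution of $\chi$ with $\mathcal N_p(0,V)$ is even and log-concave on $S$. It is therefore nonincreasing along rays from the origin. By (A.1), $A$ is nonincreasing.

For $MY/4\le\rho\le MY$, we have $\rho-\sigma\ge Y$, and hence $A(\rho)\le CY^{-q}\nu(\|b\|\ge Y)$. From (2.3) and (3.4),

$$\Phi(\rho)\le CM^{2p-2}\nu(\|b\|\ge Y)\qquad(MY/4\le\rho\le MY).$$

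Since $\nu$ is proper, we can take $Y>\max(2,\rho_0)$ so large that this bound is below $1$ and $\nu(\|b\|\le Y)\ge1/2$.

We shall show that $\Phi(\rho)<L$ for all $\rho\ge MY$. Suppose not, and let $\rho>MY$ be the first point at which $\Phi(\rho)=L$. Write $A=A(\rho)$, and let the maximum defining it be attained at $z_0$. Since $\Phi(\rho/4)\le\Phi(\rho)$, (2.3) gives $A(\rho/4)\le CA$.

Let $\nu'$ be the restriction of $\nu$ to $\{\|b\|>\rho/2\}$, and put $F=\chi*\nu'$. Note that $\sigma\le\rho/8$. A ball in $S$ of radius $\sigma/2$ whose center has norm at least $\rho/4$ has $\nu$-measure at most $C\sigma^qA(\rho/4)$. By a covering argument,

$$\nu'\{b:\|b-z\|\le2\sigma\}\le C\sigma^qA\qquad\text{for every }z\in S.\tag{3.5}$$

It follows that

$$F(z_0)=A,\qquad F\le CA,\qquad|F(z_0-v)-A|\le CA\|v\|/\sigma.\tag{3.6}$$

*Step 3: the floor and the ridge.* Write $m=m_1+h$, where $h=f*\nu'$. Consider the points $x=z+y$ with $\|z-z_0\|\le\sigma$.

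For $\|b\|\le\rho/2$, we have $3\rho/8\le\|x-b\|\le2\rho$. For every $b\in S$, we have $\|x-b\|\ge Y$. Lemma 2.1 therefore gives

$$m_1\asymp f(\rho),\qquad\|\nabla^jm_1\|\le\frac{Cf(\rho)}{\rho^j}\quad(j=1,2),\qquad\|\nabla h\|\le\frac{Ch}{Y},\qquad m\mu_2\le\frac{Cf(\rho)}{\rho^2}+\frac h{Y^2}.$$

Multiply (2.5) by $m$, and use $\|\nabla m\|^2/m\le2(\|\nabla m_1\|^2+\|\nabla h\|^2)/m_1$. This yields

$$\Delta h\le\frac{Cf(\rho)}{\rho^2}+C\Big(\frac h{f(\rho)}+\frac1Y\Big)\frac h{Y^2}.\tag{3.7}$$

By (2.4), $f(v+y)$ changes by at most a constant factor when $v$ moves a distance $Y$. Hence, by (3.5),

$$h(z+y)\le CY^{-q}\int\nu'\{b:\|b-v\|\le Y\}\,f(z-v+y)\,dv\le CL^qAf_\perp(y).$$

Since $\Phi(\rho)=L$ and $\rho>MY$, we obtain

$$\frac h{f(\rho)}\le\frac{CL^{q+1}}{M^2},\qquad\frac{f(\rho)}{\rho^2}=\frac1L\cdot\frac{Af_\perp(y)}{Y^2}.\tag{3.8}$$

*Step 4: averaging along $S$.* We integrate (3.7) against $\chi(z_0-z)\,dz$. By (3.6),

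$$\int\chi(z_0-z)h(z+y)\,dz=\int F(z_0-v)f(v+y)\,dv\le CAf_\perp(y).$$

By (2.4), (3.3) and (3.6),

$$\begin{aligned}\int\chi(z_0-z)\Delta h(z+y)\,dz&=\int F(z_0-v)\Delta f(v+y)\,dv\\&\ge A\,\Delta f_\perp(y)-\frac{CA}\sigma\int\frac{\|v\|}{Y^2+\|v\|^2}f(v+y)\,dv\\&\ge\Big(c_1-\frac CL\Big)\frac{Af_\perp(y)}{Y^2}.\end{aligned}$$

Inserting these bounds and (3.8) in (3.7), and dividing by $Af_\perp(y)/Y^2$, we arrive at

$$c_1\le C\Big(\frac1L+\frac{L^{q+1}}{M^2}+\frac1Y\Big).$$

This is false when $L$, $M$ and $Y$ are chosen large in that order.

With these choices fixed, $\Phi$ is bounded for large $\rho$, so $A(\rho)=O(\rho^{-2}f(\rho))$. Since $\sigma\ge2$, we have $\nu^*(\rho)\le C\sigma^qA(\rho-1)$. Together with (2.3), this proves (3.1). ■

The theorem also restricts what a minimax estimator can achieve.

**Corollary 3.1** *Under* (A.1) *and* (A.2), *a minimax $\hat\theta$ is admissible and satisfies, uniformly in the direction,*

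$$\|\hat\theta(x)-x\|=O(\|x\|^{-1}),\qquad p-R(\theta)=O(\|\theta\|^{-2}).$$

**Proof.** Let $\rho=\|x\|$ be large. By (2.4), $f(x-b)$ is at most a constant times its average over the unit ball of $S$ around $b$. So (3.1) gives

$$\int_{\|b\|\ge\rho/2}f(x-b)\,\nu(db)\le C\nu^*(\rho/2-1)f_\perp(0)\le C\rho^{-2}f(\rho).$$

For the other values of $b$, we have $\|x-b\|\ge\rho/2$. Hence $m\asymp f$ and $\mu_2\le C\rho^{-2}$. The two estimates follow from $\|\nabla\log m\|\le C\mu_2^{1/2}$ and $|D|\le C\mu_2$.

By Brown (1971), $\hat\theta$ is admissible if $\nabla\log m$ is bounded and $\int_1^\infty\rho^{1-p}\bar m(\rho)^{-1}d\rho=\infty$, where $\bar m(\rho)$ is the mean of $m$ over the sphere of radius $\rho$. Since $\phi_u(x)\le Cu^{-\eta}\|x\|^{2\eta-p}$, (A.2) implies

$$f(\rho)\le C\rho^{2\eta-p}.\tag{3.9}$$

As $\eta<1$, the integral diverges. ■

## 4 Characterization of priors for minimaxity

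We next show that condition (3.1) cannot be improved. Consider tails of the following kind.

**(B.1)** The function $g$ is positive and continuously differentiable on $[1,\infty)$, and

$$0<\alpha_1\le-ug'(u)/g(u)\le\alpha_2,\qquad 2\alpha_2-\alpha_1<(p-2)/2.$$

The combination $2\alpha_2-\alpha_1$ is the one found in Theorem 4.2 of Kubokawa (2006) and in Fourdrinier *et al.* (1998). Inequality (4.3) below is a version of their argument. For $\Lambda\ge1$ and $u>0$, put $g_\Lambda(u)=g(\max(u,\Lambda))$.

**Theorem 4.1** *Assume* (A.1) *and* (B.1). *If*

$$\nu^*(\rho)=O\big(\rho^{-p}g(\rho^2)\big),\tag{4.1}$$

*then $G(du)=g_\Lambda(u)\,du$ on $[1,\infty)$ gives a minimax estimator for all sufficiently large $\Lambda$. Conversely, suppose that $r\ge2$ or $\alpha_1>1/2$. If some $G$ with density $g$ outside a bounded set gives a minimax estimator, then* (4.1) *holds.*

**Proof.** We begin with the model without random effects. Put $s=\rho^2=\|x\|^2$ and $w=s^{1-p/2}g_\Lambda(s)$, and define

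$$I_j=\int_0^\infty(s/u)^j\phi_u(x)g_\Lambda(u)\,du,\qquad J=s\int_\Lambda^\infty\phi_u(x)\{-g'(u)\}\,du.$$

The ratio $g_\Lambda(st)/g_\Lambda(s)$ lies between $1$ and $t^{-\alpha_2}$. Substituting $u=st$ therefore shows that

$$I_j\asymp w\qquad(j=0,1,2),\tag{4.2}$$

uniformly in $s$ and $\Lambda$. It also shows that the share of $I_j$ coming from $u/s\notin[\varepsilon,1/\varepsilon]$ tends to zero with $\varepsilon$, uniformly in $s$ and $\Lambda$.

Let $P$ be the probability of $\{u>\Lambda\}$ under the density $\phi_u(x)g_\Lambda(u)/I_0$. Integrating the derivative of $u\phi_u(x)g_\Lambda(u)$ over $(0,\infty)$ gives

$$I_1=(p-2)I_0+2\int_\Lambda^\infty\phi_u(x)\{-ug'(u)\}\,du\ge(p-2+2\alpha_1P)I_0.$$

The function $s/u$ and the indicator of $\{u>\Lambda\}$ are monotone in opposite directions, so $J\le\alpha_2PI_1$. By (B.1),

$$I_1^2/I_0-4J\ge\{p-2-(4\alpha_2-2\alpha_1)P\}I_1\ge cw.\tag{4.3}$$

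We now add the random effects. Let $\psi_u=\phi_u*\nu$. The heat equation $\Delta\psi_u=2\,\partial\psi_u/\partial u$ and integration by parts give

$$\Delta m=2N-2g(\Lambda)\psi_1,\qquad N=\int_\Lambda^\infty\psi_u\{-g'(u)\}\,du.\tag{4.4}$$

We claim that, as $\min(s,\Lambda)\to\infty$,

$$-x^t\nabla m\ge I_1-o(w),\qquad m\le I_0+o(w),\qquad sN\le J+o(w).\tag{4.5}$$

For the first inequality, put $U=uI+V$ and let $\phi_U$ be the density of $\mathcal N_p(0,U)$. Then

$$-x^t\nabla m=\int_1^\infty E\big[x^tU^{-1}x\,\phi_U(x)\big]g_\Lambda(u)\,du,$$

where the expectation is over the prior of $V$. The integrand is nonnegative, so we may restrict to $\|V\|\le\sqrt s$ and $\varepsilon\le u/s\le1/\varepsilon$. There, $x^tU^{-1}x\,\phi_U(x)=(1+o(1))(s/u)\phi_u(x)$ uniformly. The probability that $\|V\|\le\sqrt s$ tends to one, and $\varepsilon$ is arbitrary. The first inequality follows.

For the other two, fix $0<\delta<1/2$. Then

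$$\psi_u(x)\le\phi_u((1-\delta)x)+T_u,\qquad T_u=\int_{\|b\|>\delta\rho}\phi_u(x-b)\,\nu(db).$$

By (4.2), replacing $\phi_u(x)$ by $\phi_u((1-\delta)x)$ in $I_0$ and $J$ changes them by at most $C\delta w$. For $u\ge1$, the value $\phi_u(v)$ is at most a constant times the integral of $\phi_{2u}$ over the unit ball around $v$. Hence (4.1) gives the first of the two bounds

$$T_u\le C\nu^*(\delta\rho-1)\le C_\delta s^{-p/2}g(s),\qquad T_u\le u^{-p/2}\nu(\|b\|>\delta\rho).$$

Note that $s^{1-p/2}g(s)g(\Lambda)=g(\min(s,\Lambda))\,w=o(w)$. The first bound thus shows that

$$\int_1^sT_ug_\Lambda(u)\,du=o(w),\qquad s\int_\Lambda^\infty T_u\{-g'(u)\}\,du=o(w).$$

The second shows that $\int_s^\infty T_ug_\Lambda(u)\,du=o(w)$. Since $\delta$ is arbitrary, (4.5) is proved.

From (4.2)–(4.5), we get

$$s\,mD\le4sN-(x^t\nabla m)^2/m\le-cw+o(w).$$

So there is an $s_1$ such that $D(x)<0$ whenever $\min(s,\Lambda)\ge s_1$. On the ball $\|x\|^2\le s_1$, the function $\psi_1$ has a positive minimum, while $N\le\Lambda^{-p/2}g(\Lambda)$. For large $\Lambda$, (4.4) then gives $\Delta m<0$ on this ball. Thus $D<0$ everywhere, and $\hat\theta$ is minimax.

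For the converse, $g(u)\le Cu^{-\alpha_1}$ shows that (A.2) holds. By (4.2) with $\Lambda=1$, we have $f(\rho)=O(\rho^{2-p}g(\rho^2))$, because the part of $G$ on a bounded set contributes only $O(e^{-c\rho^2})$. Theorem 3.1 now gives (4.1). ■

**Theorem 4.2** *Assume* (A.1). *There is a proper prior $G$ for which $\hat\theta$ is minimax if and only if*

$$p\ge5\qquad\text{and}\qquad\int_1^\infty\rho^{p+1}\nu^*(\rho)\,d\rho<\infty.$$

*If this condition fails, then for every proper $G$ the set $\{\theta:R(\theta)>p\}$ is unbounded.*

**Proof.** Suppose that $G$ is proper and that (2.2) holds. Then $\int\rho^{p-1}f(\rho)\,d\rho<\infty$. By (2.3), this requires $2(p-2)>p$, that is, $p\ge5$. By Theorem 3.1, it also implies that the integral is finite.

Conversely, assume the condition. The function

$$a(t)=e^{(p/2+1)t}\nu^*(e^{t/2})$$

is integrable on the real line and is positive for very negative $t$. Put

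$$\tilde a(t)=\int e^{-|t-t'|/8}a(t')\,dt',\qquad g(u)=\tilde a(\log u)/u.$$

Then $g$ is integrable on $[1,\infty)$. Since $|\tilde a'|\le\tilde a/8$, we may take $\alpha_1=7/8$ and $\alpha_2=9/8$. Condition (B.1) holds because $11/8<3/2\le(p-2)/2$.

As $\nu^*$ is nonincreasing, $a(t')\ge ca(t)$ for $t-1\le t'\le t$. Hence $a\le C\tilde a$, which is (4.1). Theorem 4.1 provides a minimax estimator, and its prior $g_\Lambda$ is integrable. ■

**Corollary 4.1** *Assume* (A.1). *If a proper $G$ gives a minimax estimator, then $E\|b\|^{r+2}<\infty$.*

**Proof.** Covering a shell of $S$ by unit balls gives $\nu(\rho\le\|b\|\le2\rho)\le C\rho^q\nu^*(\rho)$ for $\rho\ge1$. Multiply by $\rho^{r+1}$, integrate, and apply Theorem 4.2. ■

**Remark 4.1** Fixed effects with a flat prior may be added to (1.1). The marginal density is then constant along their span, so the corresponding coordinates of $\theta$ are estimated by those of $X$. The results apply to the projection of the model on the orthogonal complement, with $p$ and $S$ changed accordingly.

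## 5 Expressions based on the variance components

The conditions take an explicit form under the following structure.

**(C.1)** Condition (A.1) holds with $V=\sum_{j=1}^k\tau_jK_j$. Here $K_j$ is a known nonnegative definite matrix of rank $q_j\ge1$, and $\tau_1,\dots,\tau_k$ are independent nonnegative random variables.

The matrices need not commute, and the $\tau_j$ need not have densities.

**Lemma 5.1** *Under* (C.1), *for $\rho\ge1$ and each $j$,*

$$c\rho^{-q_j}\Pr(\rho^2\le\tau_j\le2\rho^2)\le\nu^*(\rho)\le C\sum_{i=1}^kE\Big[(1+\tau_i)^{-q_i/2}e^{-c\rho^2/(1+\tau_i)}\Big].\tag{5.1}$$

**Proof.** Write $b=\sum_ib_i$ with independent terms, where $b_i\mid\tau_i\sim\mathcal N_p(0,\tau_iK_i)$. Take $x$ of norm $\rho$ in the range of $K_j$. Then

$$\nu^*(\rho)\ge\Pr(\|b_j-x\|\le1/2)\,\Pr\Big(\Big\|\sum_{i\ne j}b_i\Big\|\le1/2\Big).$$

The last factor is a positive constant. Given $\tau_j\in[\rho^2,2\rho^2]$, the first event has probability at least $c\rho^{-q_j}$. This proves the lower bound.

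For the upper bound, note that $\nu\{b:\|b-x\|\le1\}\le CE[\phi_{I+V}(x)]$. If $\tau_i$ is the largest component, then $I+V\preceq C(1+\tau_i)I$ and $\det(I+V)\ge c(1+\tau_i)^{q_i}$. ■

**Theorem 5.1** *Assume* (C.1).

(i) *Some proper $G$ gives a minimax estimator if and only if $p\ge5$ and*

$$E\big[\tau_j^{(p-q_j)/2+1}\big]<\infty\qquad(j=1,\dots,k).$$

(ii) *Let $r\ge2$ and $0<\alpha<(p-2)/2$. Some $G$ with density $u^{-\alpha}$ outside a bounded set gives a minimax estimator if and only if*

$$\Pr(\tau_j>t)=O\big(t^{-(p-q_j)/2-\alpha}\big)\qquad(j=1,\dots,k).$$

**Proof.** Multiply (5.1) by $\rho^{p+1}$ and integrate over $\rho\ge1$. By Fubini's theorem,

$$cE\big[\tau_j^{(p-q_j)/2+1};\,\tau_j\ge2\big]\le\int_1^\infty\rho^{p+1}\nu^*(\rho)\,d\rho\le C\sum_iE\big[(1+\tau_i)^{(p-q_i)/2+1}\big].$$

Part (i) follows from Theorem 4.2.

By Theorem 4.1, the existence in (ii) is equivalent to $\nu^*(\rho)=O(\rho^{-p-2\alpha})$. If this holds, the lower bound in (5.1) gives $\Pr(t\le\tau_j\le2t)\le Ct^{-(p-q_j)/2-\alpha}$. Summing over $t,2t,4t,\dots$ yields the tail condition. Conversely, under the tail condition, the upper bound in (5.1) is at most

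$$C\sum_{l\ge0}2^{-l(p/2+\alpha)}e^{-c\rho^2/2^l}\le C\rho^{-p-2\alpha}.\qquad\blacksquare$$

**Corollary 5.1** *Assume* (C.1), *and let some $\sqrt{\tau_j}$ have a half-Cauchy distribution with any scale. Then no $G$ satisfying* (A.2), *and in particular no proper $G$, gives a minimax estimator. If $r\ge2$ and $G(du)=u^{-\alpha}du$ with $\alpha>1-p/2$, then $\hat\theta$ is minimax if and only if $\alpha\le0$.*

**Proof.** By (5.1), $\nu^*(\rho)\ge c\rho^{-q_j-1}\ge c\rho^{-p}$. Under (A.2), minimaxity would imply $\nu^*(\rho)=O(\rho^{2\eta-p-2})=o(\rho^{-p})$, by (3.1) and (3.9). This proves the first assertion and excludes $\alpha>0$. For $\alpha\le0$, integration by parts gives

$$\Delta f=-2\phi_1+2\alpha\int_1^\infty u^{-\alpha-1}\phi_u\,du\le0.$$

Hence $\Delta m\le0$ and $D\le0$. ■

The inequality $\alpha\le0$ is the super-harmonic condition in the form given in Corollary 5.2 of Kubokawa (2006). Without random effects, the same family is minimax up to $\alpha=(p-2)/2$ (Strawderman, 1971; Fourdrinier *et al.*, 1998). One independent half-Cauchy component removes this whole additional range.

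**Example 5.1 (Nested layout)** Suppose that there are $n_1$ groups of $n_2\ge2$ means, with $p=n_1n_2\ge5$. Let $\theta_{ij}=b_i+e_{ij}$, where $b_i\sim\mathcal N(0,\tau_1)$ and $e_{ij}\sim\mathcal N(0,\tau)$ independently, given independent $\tau_1$ and $\tau$. Then $q_1=n_1$.

If $\sqrt{\tau_1}$ has a half-$t$ prior, Theorem 5.1 shows that a proper minimax choice for $\tau$ exists exactly when the degrees of freedom exceed $n_1(n_2-1)+2$. If $\tau_1$ has an inverse gamma prior, its shape parameter must exceed $n_1(n_2-1)/2+1$. For ten groups of five means, the half-$t$ prior needs more than 42 degrees of freedom. A half-normal or exponential prior on $\sqrt{\tau_1}$ meets the condition for all group sizes. ■

## 6 Minimaxity under dependent priors

We close by showing that the obstruction comes from independence, and not from heavy tails alone. The prior below extends that of Strawderman (1971). It is related to the priors of Fuglstad, Hem, Knight, Rue and Riebler (2020), which divide a total variance among the components.

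Let $K$ be any random matrix with $0\preceq K\preceq I$. Independently of $K$, let $(u,t)$ have density proportional to

$$t^{a-1}(u+t)^{-\alpha},\qquad u\ge1,\ t>0.\tag{6.1}$$

Given these quantities, let $\theta\sim\mathcal N_p(0,(u-1)I+tK)$.

**Theorem 6.1** *If $a>0$ and $1+a<\alpha\le p/2-1-a$, this prior is proper and its Bayes estimator is minimax.*

**Proof.** Integrating (6.1) over $t$ gives a multiple of $u^{a-\alpha}$, so the prior is proper. Identity (2.1) holds as before. Put $U=uI+tK$ and $\kappa=E[(u+t)^{-1}\mid x]\le1$. Let $\beta\ge0$ be the value at $u=1$ of the posterior density of $u$. The heat equation and integration by parts in $u$ give

$$\Delta m/m=2\alpha\kappa-2\beta.$$

Omitting the normalizing constant and rescaling $(u,t)$, we have

$$\int_\lambda^\infty\!\!\int_0^\infty E\big[\phi_U(\sqrt\lambda\,x)\big]t^{a-1}(u+t)^{-\alpha}\,dt\,du=\lambda^{1+a-\alpha-p/2}m(x),$$

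where the expectation is over the prior of $K$. Differentiation at $\lambda=1$ shows that

$$\xi:=-x^t\nabla\log m=p+2\alpha-2-2a-2\beta.$$

Since $U\preceq(u+t)I$, we also have $\xi=E[x^tU^{-1}x\mid x]\ge\kappa\|x\|^2$. For $x\ne0$, it follows that $\|\nabla\log m\|^2\ge\xi^2/\|x\|^2\ge\kappa\xi$. Therefore

$$D\le4\alpha\kappa-4\beta-\kappa\xi=\kappa(2\alpha+2+2a-p)-2\beta(2-\kappa)\le0.\qquad\blacksquare$$

**Example 6.1 (Nested layout. Continued)** Let $K$ be the projection on the space $S$ of group effects, and take $a=1/2$ and $\alpha=2$. The marginal density of $t$ is proportional to $t^{-1/2}(1+t)^{-1}$, so the standard deviation of the group effects is half-Cauchy. By Theorem 6.1, the Bayes estimator is minimax for $p\ge7$. By Corollary 5.1, the product of the same two marginal priors is not minimax for any $p\ge3$.

The dependent prior also escapes the conclusion of Corollary 3.1. For $x=z+y$ with $z\in S$ and $y\in S^\perp$, the posterior density of $u$ is proportional to $u^{-r/2}e^{-\|y\|^2/(2u)}W(u/\|z\|^2)$, where

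$$W(v)=\int_0^\infty t^{-1/2}(v+t)^{-2-q/2}e^{-1/\{2(v+t)\}}\,dt.$$

The function $W$ is bounded, continuous and positive on $[0,\infty)$. The component of $\hat\theta$ in $S^\perp$ is $(1-E[1/u\mid x])y$. If $r\ge3$ and $\|z\|\to\infty$ with $y$ fixed, dominated convergence shows that this component tends to the estimator under Stein's harmonic prior on $S^\perp$. Thus shrinkage toward the group means persists however large the group effects are. ■
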